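Claude

*Autonomous unpublished manuscript*

*Research Note*

# A Complete Classification of Policy-Invariant Local Reward Transformations for General-Sum Stochastic Games

## Abstract

For every finite stochastic game environment, we determine all local reward transformations that preserve the stationary Nash equilibria for all reward functions. A local transformation may depend in any way on the current transition and on the rewards of all players. No regularity is assumed of the transformation, and no genericity of the transition function. Besides potential-based shaping, the answer contains weighted payments for the actions of certain other players, separate scale factors on separate regions of the state space, and increasing distortions at certain isolated states. Invariance of an additive shaping reward can be decided in polynomial time. When it fails, some game in the given environment has a unique equilibrium that the shaping destroys.

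## 1. Introduction

A reinforcement learner that is rewarded only at the end of a long task receives little guidance about its individual decisions. Designers therefore alter the reward signal: they add bonuses, rescale or clip rewards, or let agents share them. In a game, any such alteration may change the equilibria that the players are meant to learn. We ask which alterations never do so.

For Markov decision processes (MDPs), Ng, Harada, and Russell (1999) proved that adding $\gamma\Phi(s')-\Phi(s)$ preserves optimal policies, and that any other additive term fails for some dynamics and reward. Jenner, van Hoof, and Gleave (2022) proved necessity for dynamics restricted to suitable transition graphs. For fixed dynamics, Skalse, Farrugia-Roberts, Russell, Abate, and Gleave (2023) described the rewards that have the same optimal policies as a given one. Skalse and Abate (2023) showed that the ordering of all policies determines the reward up to potential-based shaping, positive scaling and redistribution over next states.

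For matrix games, Tewolde and Conitzer (2024) studied transformations that apply an arbitrary function to each payoff entry. Such a transformation always preserves the equilibria exactly when it rescales each player's payoff by a positive factor and adds a function of the other players' actions.

For stochastic games, Lu, Schwartz, and Givigi (2011) and Devlin and Kudenko (2011) proved that potential-based shaping preserves Nash equilibria. Lu et al. also gave a necessity statement for additive terms $F_i(s,s')$, in which the transition function is constructed to defeat the given term. Abboud and Gal (2026) gave a sufficient condition based on trajectory rankings. These results do not determine which transformations are safe in a given multi-player environment. Combining the MDP and matrix game answers does not settle this either. In Section 3 we give an environment in which a function of the opponent's action is unsafe, while a term outside both known families is safe.

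In this note we solve the problem for every finite environment. Theorem 1 gives a necessary and sufficient form for transformations that may be nonlinear, discontinuous, action-dependent and dependent on the other players' rewards. The classification of Tewolde and Conitzer is its one-shot case. Theorem 2 strengthens the necessity statement of Lu et al. by producing games with no common equilibrium without changing the environment.

We borrow three devices. Testing a shaping term on the zero reward appears in Jenner et al. Making the other players indifferent and reducing to Cauchy's equation is due to Tewolde and Conitzer. The cyclic matching-pennies game used for Theorem 2 follows Jordan (1993). The main new step is Lemma 3, which describes, for arbitrary dynamics, the rewards whose value a player cannot affect.

## 2. Framework of Stochastic Games

We first fix the model and recall the optimality conditions. We then describe what each player can influence.

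### 2.1 Stochastic Games

An *environment* consists of players $1,\dots,n$, a finite set $S$ of nonterminal states, a finite and possibly empty set of terminal states, finite nonempty action sets $A_i(s)$, a transition function $T(s,a,s')$ for joint actions $a$, and a discount factor $\gamma\in[0,1]$. Policies are stationary and may be randomized. If $\gamma=1$, we assume that every policy profile terminates with probability one from every state. Functions on $S$ are extended by zero to terminal states.

A *transition leaving* $s\in S$ is a triple $e=(s,a,s')$ with $T(s,a,s')>0$. A *reward* is a real function $f$ on transitions, and $\bar f(s,a)=\sum_{s'}T(s,a,s')f(s,a,s')$. A *game* $M$ is an environment together with rewards $R=(R_1,\dots,R_n)$. We write $\mathbf 1_e$ for the indicator of the transition $e$, $\mathbf 1_t$ for the indicator of the transitions leaving $t$, and $\delta_t$ for the unit vector of $t$ in $\mathbb R^S$.

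Define the row vector $\ell(s,a)$ by

$$\ell(s,a)\,v=v(s)-\gamma\sum_{s'}T(s,a,s')v(s'),\qquad v\in\mathbb R^S. \tag{1}$$

Functions of a joint action are extended to independent mixed actions $x=(x_1,\dots,x_n)$ by taking expectations. The profile $\pi[s\to x]$ plays $x$ at $s$ and agrees with $\pi$ elsewhere.

Let $L_\pi=I-\gamma T_\pi$ be the matrix with rows $\ell(s,\pi(s))$. The matrix $I-\theta\gamma T_\pi$ is invertible for all $\theta\in[0,1]$, so $\det L_\pi>0$. The inverse $G_\pi=L_\pi^{-1}$ counts expected discounted visits, so it is nonnegative with positive diagonal. By compactness, its row sums are at most a constant $\Gamma$ independent of $\pi$. The value of a reward $f$ is

$$V_f^\pi=G_\pi\bar f_\pi,\qquad \bar f_\pi(s)=\bar f(s,\pi(s)). \tag{2}$$

### 2.2 Nash Equilibria

A policy $\pi_i$ is a *best response* to $\pi_{-i}$ if it maximizes $V^\pi_{R_i}(s)$ at every state $s$. A *Nash equilibrium* is a profile of best responses, as in Lu et al. (2011).

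Put $\mathrm{Adv}_f^\pi(s,x)=\bar f(s,x)-\ell(s,x)V_f^\pi$. The *advantage* of $b\in A_i(s)$ is this quantity at $x=(b,\pi_{-i}(s))$. These advantages average to zero under $\pi_i(s)$. Multiplying by $L_{\pi'}$ verifies the standard identity

$$V_f^{\pi'}-V_f^\pi=G_{\pi'}\big(\mathrm{Adv}_f^\pi(s,\pi'(s))\big)_{s\in S}. \tag{3}$$

It has two consequences.

- **(P1)** If $\pi$ and $\pi'$ differ only at $s$, then $V_f^{\pi'}-V_f^\pi$ is $\mathrm{Adv}_f^\pi(s,\pi'(s))$ times a nonnegative vector with positive $s$-entry.
- **(P2)** The policy $\pi_i$ is a best response if and only if no action of player $i$ has positive advantage at any state. In that case every action used by $\pi_i$ has advantage zero.

**Lemma 1.** *Give player $j$ a nonempty set of allowed actions at each state. Suppose that $|R_j|\le\beta$ on the transitions where $j$'s action is allowed, and $R_j=-(2\beta\Gamma+1)$ on the others. Against any $\pi_{-j}$, the best responses of $j$ are exactly the policies that use only allowed actions and are optimal among such policies.*

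*Proof.* All values are at most $\beta\Gamma$. If $\pi_j$ uses only allowed actions, or is a best response, its values are at least $-\beta\Gamma$. In both cases every forbidden action has negative advantage. Now apply (P2) to the full and the restricted action sets. $\square$

When we *restrict* a player to some actions, we mean that this penalty is put on the remaining ones.

### 2.3 Influence and Regions

Fix any pure *reference profile* $\rho$, and write $G=G_\rho$. Define

$$m(s,a)=\ell(s,a)G,\qquad d(s,a)=m_s(s,a), \tag{4}$$

where $m_t$ denotes the $t$-entry of $m$. Thus $m(s,\rho(s))=\delta_s^\top$.

Let $N_\pi=L_\pi G$ be the matrix with rows $m(s,\pi(s))$. Its principal minor on $U\subseteq S$ equals $\det N_{\pi'}$, where $\pi'$ follows $\pi$ on $U$ and $\rho$ elsewhere. Hence *all principal minors of $N_\pi$ are positive*. In particular, $d>0$.

These quantities have a direct meaning. Suppose that play starts at $s$ and $\rho(s)$ is replaced by $a$. The discounted number of visits to $s$ is then divided by $d(s,a)$, and that to $t\ne s$ falls by $G(s,s)\,m_t(s,a)/d(s,a)$.

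**Bystanders.** Distinct players $j,k$ are *coupled* at $s$ if there are joint actions $a,b$ with

$$d(s,a)\,d(s,(b_j,b_k,a_{-jk}))\ne d(s,(b_j,a_{-j}))\,d(s,(b_k,a_{-k})). \tag{5}$$

Let $B_i(s)$ be the connected component of $i$ in the graph of coupled pairs. The remaining players form the set $C_i(s)$ of *bystanders*. Write $B,C$ for these two sets. The factor by which $d$ changes when one member of $B$ changes action does not depend on $a_C$. Therefore $d(s,a)=d'(a_B)\,d''(a_C)$ for some positive functions $d',d''$.

**Influenced states.** Draw an edge $s\to t$ if $t\ne s$ and $m_t(s,a)\ne0$ for some $a$. Let $D_i(s)$ be the set of $t\ne s$ for which $m_t(s,a)/d(s,a)$ is not a function of $a_{C_i(s)}$ alone. Let $J_i(s)$ consist of $D_i(s)$ and all states reachable from it along edges, and put $J_i=\bigcup_sJ_i(s)$.

**Regions.** A state $s$ is a *decision state* of player $i$ if $|A_i(s)|\ge2$. At any other state, $B_i(s)=\{i\}$ and $J_i(s)=\emptyset$. Take the sets $\{s\}\cup J_i(s)$ for all decision states $s$, and merge overlapping sets until they are disjoint. The resulting sets are the *regions* of player $i$.

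A region is *ordinal* if it is a single state $s$, no other player has a choice at $s$, and every joint action $a$ at $s$ has only one transition $e_a$. In that case $D_i(s)=\emptyset$, so each ratio $m_t(s,a)/d(s,a)$ with $t\ne s$ equals its value at $\rho(s)$, which is zero. Thus

$$m(s,a)=d(s,a)\,\delta_s^\top\qquad\text{if }\{s\}\text{ is ordinal.} \tag{6}$$

We will twice use the following fact. On a product of simplices, a quotient of polynomials with nonvanishing denominator is either identically zero or nonzero on a dense set.

**Lemma 2.** *Let $q$ be a real function of the joint action at $s$. The quotient $q(x)/d(s,x)$, as a function of mixed actions, is independent of $x_i$ if and only if $q(a)/d(s,a)$ is a function of $a_{C_i(s)}$ alone.*

*Proof.* If $q(a)=d(s,a)g(a_C)$, then $q(x)/d(s,x)=(d''g)(x_C)/d''(x_C)$, which does not involve $x_i$.

For the converse, omit $s$ and put $\phi(x)=q(x)/d(x)$. It suffices to show that if $\phi$ is independent of $x_j$ but depends on $x_k$, then $j$ and $k$ are not coupled. Independence then spreads from $i$ to all of $B_i(s)$.

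Let $u,v$ be mixed actions of $k$, and let $w=(u+v)/2$. On a dense set of triples $(u,v,x_{-k})$ we have $\phi(u,x_{-k})\ne\phi(v,x_{-k})$. On that set, linearity of $q$ and $d$ in $x_k$ shows that $\phi(w,x_{-k})$ lies strictly between these two numbers, and that

$$\frac{d(v,x_{-k})}{d(u,x_{-k})}=\frac{\phi(u,x_{-k})-\phi(w,x_{-k})}{\phi(w,x_{-k})-\phi(v,x_{-k})}.$$

The right side is unchanged when $x_j$ is replaced by any other mixed action. By continuity, the left side is independent of $x_j$ everywhere. This excludes (5). $\square$

### 2.4 Neutral Rewards

A reward $f$ is *$(i,s)$-neutral* if changing $\pi_i(s)$ alone never changes $V_f^\pi$. It is *$i$-neutral* if this holds for all $s$, that is, if $V_f^\pi$ never depends on $\pi_i$. Put

$$\hat f(s,a)=\mathrm{Adv}_f^\rho(s,a)=\bar f(s,a)-m(s,a)\bar f_\rho.$$

**Lemma 3.** *A reward $f$ is $(i,s)$-neutral if and only if $\hat f(t,\cdot)=0$ for every $t\in J_i(s)$, and $\hat f(s,a)/d(s,a)$ is a function of $a_{C_i(s)}$ alone.*

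*Proof.* By (3), $V_f^\pi=V_f^\rho+Gy^\pi$, where $y^\pi$ is the solution of

$$N_\pi y^\pi=\big(\hat f(u,\pi(u))\big)_{u\in S}. \tag{7}$$

Neutrality therefore means that $y^\pi$ is independent of $\pi_i(s)$. Since $\hat f(u,\rho(u))=0$ for all $u$, we have

$$y^{\rho[u\to x]}=\frac{\hat f(u,x)}{d(u,x)}\,\delta_u. \tag{8}$$

Assume the two conditions, and write $J=J_i(s)$. No edge leaves $J$, so the rows of (7) in $J$ form a homogeneous invertible system in the entries of $y^\pi$ on $J$. These entries are thus zero. The other entries are determined by the invertible subsystem on $S\setminus J$.

If $s\in J$, that subsystem does not involve $\pi(s)$. If $s\notin J$, divide its row $s$ by $d(s,\pi(s))$. Since $D_i(s)\subseteq J$, Lemma 2 shows that the coefficients and the right side of this row are independent of $\pi_i(s)$. In both cases $f$ is $(i,s)$-neutral.

Conversely, assume neutrality. The second condition follows from (8) and Lemma 2. Let

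$$K=\{t\in S: y^\pi(t)=0\text{ for every }\pi\}.$$

By (8), $\hat f$ vanishes on $K$. It remains to prove that $J_i(s)\subseteq K$.

Write $\pi^t=\pi[t\to\rho(t)]$ and $z_t^\pi=N_{\pi^t}^{-1}\delta_t$. Multiplying by $N_{\pi^t}$ verifies that

$$y^\pi=y^{\pi^t}+y^\pi(t)\,z_t^\pi. \tag{9}$$

*Claim.* Let $P$ be a set of players, and suppose that $y^\pi$ is independent of their mixed actions $\pi_P(u)$ at a state $u$. Then $m_t(u,x)/d(u,x)$ is independent of $x_P$ for every $t\notin K\cup\{u\}$.

To prove the claim, fix $x_P'$, and let $\pi'$ be $\pi$ with $\pi_P(u)$ replaced by $x_P'$. Then $y^{\pi'}=y^\pi$ and $y^{(\pi')^t}=y^{\pi^t}$. By (9), $z_t^{\pi'}=z_t^\pi$ whenever $y^\pi(t)\ne0$. Such $\pi$ are dense because $t\notin K$, so the equality holds for all $\pi$. At $\pi=\rho[u\to x]$, the $u$-entry of $z_t^\pi$ is $-m_t(u,x)/d(u,x)$. This proves the claim.

Taking $u=s$ and $P=\{i\}$, and using Lemma 2, gives $D_i(s)\subseteq K$. Next let $u\in K$. By (9), $y^\pi=y^{\pi^u}$, so the claim applies with $P$ the set of all players. For $t\notin K$, the ratio $m_t(u,x)/d(u,x)$ is then constant, and it is zero at $x=\rho(u)$. Hence no edge leaves $K$, and $J_i(s)\subseteq K$. $\square$

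We call a reward $F_i$ *admissible* for player $i$ if

$$\bar F_i(s,a)=\gamma\sum_{s'}T(s,a,s')\Phi_i(s')-\Phi_i(s)+d(s,a)\,g_{i,s}(a_{C_i(s)}) \tag{10}$$

for some potential $\Phi_i:S\to\mathbb R$ and some functions $g_{i,s}$ that vanish at the reference actions and vanish identically for $s\in J_i$. The last term pays player $i$ for the actions of bystanders, with weight $d$.

**Lemma 4.**

*(a) A reward is $i$-neutral if and only if it is admissible for $i$.*

*(b) A reward that vanishes on all transitions leaving the states of $\{s\}\cup J_i(s)$ is $(i,s)$-neutral.*

*(c) If $t\in J_i(s)\setminus\{s\}$, then $\mathbf 1_t$ is not $(i,s)$-neutral.*

*Proof.* (a) At the reference actions, (10) says that $\Phi_i=-V_{F_i}^\rho$. So (10) is equivalent to this equation together with $\hat F_i(s,a)=d(s,a)g_{i,s}(a_{C_i(s)})$. Apply Lemma 3 at every state.

(b) For $u\in\{s\}\cup J_i(s)$,

$$\hat f(u,a)=-\sum_{t\notin\{s\}\cup J_i(s)}m_t(u,a)\bar f_\rho(t).$$

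This is zero for $u\in J_i(s)$, since no edge leaves that set. For $u=s$, no $t$ in the sum lies in $D_i(s)$. Both conditions of Lemma 3 therefore hold.

(c) For $f=\mathbf 1_t$ and $u\ne t$ we have $\hat f(u,a)=-m_t(u,a)$. If $t\in D_i(s)$, the second condition of Lemma 3 fails. Otherwise there is an edge $u\to t$ with $u\in J_i(s)$, and the first condition fails. $\square$

An *$(i,s)$-test* consists of a pure profile $\sigma$, mixed actions $x_{-i}$ at $s$, and distinct actions $b,b'\in A_i(s)$. It defines two profiles,

$$\pi=\sigma[s\to(b,x_{-i})],\qquad \pi'=\sigma[s\to(b',x_{-i})],$$

and a linear functional

$$\lambda(f)=V_f^\pi(s)-V_f^{\pi'}(s)=\sum_e\lambda_ef(e).$$

By (2), its *support* $\{e:\lambda_e\ne0\}$ consists of

- the transitions $(s,a,s')$ with $a_i\in\{b,b'\}$ and $x_{-i}(a_{-i})>0$, and
- the transitions $(t,\sigma(t),t')$ with $t\ne s$ and $\lambda(\mathbf 1_t)\ne0$.

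**Lemma 5.**

*(a) If $f$ is not $(i,s)$-neutral, then $\lambda(f)\ne0$ for some $(i,s)$-test in which each $x_j$ uses at most two actions.*

*(b) Every transition leaving a state $t\in J_i(s)\setminus\{s\}$ is in the support of some $(i,s)$-test.*

*Proof.* Let $\pi,\pi'$ be any profiles that differ only in $\pi_i(s)$. Consider

$$\Delta=\det\begin{pmatrix}L_\pi&\bar f_\pi\\ \ell(s,\pi'(s))&\bar f(s,\pi'(s))\end{pmatrix}=\det L_\pi\cdot\mathrm{Adv}_f^\pi(s,\pi'(s)).$$

By (P1), the conditions $\Delta\ne0$, $V_f^\pi\ne V_f^{\pi'}$ and $V_f^\pi(s)\ne V_f^{\pi'}(s)$ are equivalent.

(a) Choose $\pi,\pi'$ with $\Delta\ne0$. By linearity in each row, $\Delta$ is an average of such determinants in which all actions outside $s$, and both actions of $i$ at $s$, are pure. One of these is nonzero, and its two actions of $i$ must differ. This gives a test with $\lambda(f)\ne0$.

Its determinant is a quadratic form in each $x_j$. A quadratic form that vanishes at all vertices and edge midpoints of the simplex is zero. We can therefore replace the $x_j$, one at a time, by vertices or edge midpoints while keeping $\Delta\ne0$.

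(b) By Lemma 4(c) and part (a), some test has $\lambda(\mathbf 1_t)\ne0$. For $f=\mathbf 1_t$, the only nonzero entry of the last column is the 1 in row $t$. So $\Delta$ does not depend on $\sigma(t)$, and we may choose $\sigma(t)$ freely. $\square$

## 3. Policy-Invariant Transformations in General-Sum Stochastic Games

A *local reward transformation* $H$ is a family of arbitrary functions $h_{i,e}:\mathbb R^n\to\mathbb R$, one for each player and transition. It turns a game $M$ with rewards $R$ into the game $M'$ with the same environment and rewards

$$R_i'(e)=h_{i,e}\big(R_1(e),\dots,R_n(e)\big). \tag{11}$$

We call $H$ *policy-invariant* in the environment if $M$ and $M'$ have the same Nash equilibria for every $R$.

**Theorem 1.** *Fix any environment. Say that $H$ has canonical form if, for each player $i$, there are an admissible reward $F_i$, a number $\alpha_{i,Z}>0$ for each non-ordinal region $Z$, and a strictly increasing function $\psi_{i,Z}:\mathbb R\to\mathbb R$ for each ordinal region $Z$, such that for every region $Z$ of $i$ and every transition $e=(s,a,s')$ with $s\in Z$,*

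$$h_{i,e}(r)=\begin{cases}\alpha_{i,Z}\,r_i+F_i(e)&\text{if $Z$ is not ordinal},\\[2pt] d(s,a)\,\psi_{i,Z}\big(r_i/d(s,a)\big)+F_i(e)&\text{if $Z$ is ordinal}.\end{cases} \tag{12}$$

*No condition is imposed on $h_{i,e}$ when $s$ lies in no region of $i$. Then:*

- *(Sufficiency) If $H$ has canonical form, then $M$ and $M'$ have the same best responses, and hence the same Nash equilibria, for every $R$.*
- *(Necessity) If $H$ is policy-invariant in this environment, then it has canonical form.*

*Proof.* (*Proof of Sufficiency*)

Fix $R$, a profile $\pi$, a player $i$ and a decision state $s$ of $i$, in a region $Z$. By (P2), it suffices to show that $i$ has an action of positive advantage at $s$ under $R_i$ if and only if it has one under $R_i'$. By (P1), an $(i,s)$-neutral reward contributes nothing to these advantages. By Lemma 4(a), we may thus replace $R_i'$ by $R_i'-F_i$.

If $Z$ is not ordinal, then $R_i'-F_i-\alpha_{i,Z}R_i$ vanishes on the transitions leaving the states of $Z$. It is $(i,s)$-neutral by Lemma 4(b). So the transformation multiplies the advantages of $i$ at $s$ by $\alpha_{i,Z}>0$.

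If $Z$ is ordinal, (6) gives, for any reward $f$,

$$\mathrm{Adv}_f^\pi(s,a)=d(s,a)\left[\frac{f(e_a)}{d(s,a)}-(L_\rho V_f^\pi)(s)\right].$$

These numbers average to zero under $\pi(s)$. Hence none is positive exactly when $\pi(s)$ uses only maximizers of $f(e_a)/d(s,a)$. Since $\psi_{i,Z}$ is strictly increasing, the maximizers for $f=R_i$ and $f=R_i'-F_i$ coincide.

(*Proof of Necessity*)

*Step 1: the additive part.* Put $F_i(e)=h_{i,e}(0)$. For $R=0$, every profile is an equilibrium of $M$, and so of $M'$. Thus each $F_i$ is $i$-neutral, and it is admissible by Lemma 4(a).

*Step 2: on the regions of $i$, the function $h_{i,e}(r)$ depends only on $r_i$.* Given a pure profile $\sigma$ and a transition $e=(t,\sigma(t),t')$, let $v=V_{\mathbf 1_e}^\sigma$ and define

$$f^{\sigma,e}(u,a,u')=\begin{cases}\mathbf 1_e(u,a,u')&\text{if }a=\sigma(u),\\ v(u)-\gamma v(u')&\text{otherwise}.\end{cases}$$

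Its expectation at every pair $(u,a)$ is $\ell(u,a)v$, so its value is $v$ under every profile. Note also that if both profiles of an $(i,s)$-test are equilibria of $M$, then they are equilibria of $M'$, and

$$\sum_{e'}\lambda_{e'}\,h_{i,e'}(R(e'))=0. \tag{13}$$

First let $e=(s,a,s')$ leave a decision state of $i$. Choose a test with $\sigma(s)=a$, $x_{-i}=a_{-i}$ and $b=a_i$, so that $\lambda_e\ne0$. Given $r\in\mathbb R^n$, put $R_i=r_if^{\sigma,e}$. Restrict each $j\ne i$ to $\sigma_j$, with $R_j=r_j\mathbf 1_e$ where its action is allowed. Both test profiles are then equilibria. We have $R(e)=r$, and at every other transition of the support the rewards of all $j\ne i$ are zero. Hence (13) expresses $h_{i,e}(r)$ as a function of $r_i$.

Next let $e$ leave a state of $J_i(s)\setminus\{s\}$, where $s$ is a decision state of $i$. By Lemma 5(b), choose an $(i,s)$-test with $\lambda_e\ne0$, and put $R_j=r_jf^{\sigma,e}$ for all $j$. Every profile is an equilibrium, and $R(e)=r$. Any other transition $e'$ of the support either has $R(e')=0$, or leaves $s$ and is covered by the first case. Again (13) expresses $h_{i,e}(r)$ as a function of $r_i$.

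On the regions of $i$ we can now write $h_{i,e}(r)=k_e(r_i)+F_i(e)$, with $k_e(0)=0$.

*Step 3: every test keeps its sign.* Fix an $(i,s)$-test, and real numbers $z_e$ for $e$ in its support. Put $R_j=0$ for all $j\ne i$. Restrict $i$ to $\{b,b'\}$ at $s$ and to $\sigma_i$ elsewhere. Let $R_i(e)=z_e$ on the support, and $R_i=0$ on the other transitions where the action of $i$ is allowed.

For $j\ne i$, Step 2 gives $R_j'=F_j$ on the regions of $j$. So $R_j'$ is $j$-neutral by Lemma 4(a,b). In both games, therefore, the equilibria are the profiles in which $i$ plays a best response. It follows that $i$ has the same best responses in $M$ and $M'$.

By Lemma 1, (P1) and (P2), the test policy $\pi_i$ is a best response exactly when $\lambda(R_i)\ge0$, and $\pi_i'$ is one exactly when $\lambda(R_i)\le0$. If $\pi_i$ is a best response in $M'$, then $\lambda(R_i')\ge0$, and by (P1) equality holds exactly when $\pi_i'$ is a best response too. The symmetric statement holds for $\pi_i'$. Since $\lambda(F_i)=0$, we obtain

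$$\operatorname{sign}\sum_e\lambda_ek_e(z_e)=\operatorname{sign}\sum_e\lambda_ez_e\qquad\text{for all }(z_e). \tag{14}$$

*Step 4: non-ordinal regions.* For a fixed test, put $\kappa_e(w)=\lambda_ek_e(w/\lambda_e)$ on its support. By (14), $\sum_e\kappa_e(w_e)$ always has the sign of $\sum_ew_e$. In particular, $\kappa_e(w)=-\kappa_{e'}(-w)$ for $e\ne e'$. This has two consequences.

1. If $k_e(z)\equiv\alpha z$ for one transition of the support, the same holds for all of them.
2. If the support has at least three elements, then $k_e(z)\equiv\alpha z$ on it for some $\alpha>0$.

To see the second, compare any two transitions with a third. This shows that all $\kappa_e$ equal one odd function $\kappa$. The identity $\kappa(u)+\kappa(v)+\kappa(-u-v)=0$ makes $\kappa$ additive. It is positive on positive numbers, hence increasing, and hence linear.

Let $Z$ be a non-ordinal region. Link two transitions if they lie in the support of a common test at a decision state of $i$ in $Z$. Tests with fully mixed $x_{-i}$ connect all transitions leaving such a state $s$. By Lemma 5(b), each transition leaving a state of $J_i(s)\setminus\{s\}$ is linked to one of these. By the construction of regions, all transitions leaving the states of $Z$ are connected.

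Moreover, one of these tests has at least three transitions in its support. If $|Z|\ge2$, Lemma 5(b) supplies one. If $Z=\{s\}$, then another player has a choice at $s$ or some joint action has two transitions, and a test with fully mixed $x_{-i}$ supplies one. The two consequences now give $k_e(z)=\alpha_{i,Z}z$ throughout $Z$, with $\alpha_{i,Z}>0$.

*Step 5: ordinal regions.* Let $Z=\{s\}$ be ordinal. By (6) and (8), the test with $\sigma=\rho$ that compares joint actions $a\ne a'$ is

$$\lambda(f)=G(s,s)\left[\frac{f(e_a)}{d(s,a)}-\frac{f(e_{a'})}{d(s,a')}\right].$$

Put $\psi_a(w)=k_{e_a}(d(s,a)w)/d(s,a)$. By (14), $\psi_a(w)-\psi_{a'}(w')$ has the sign of $w-w'$. So all $\psi_a$ equal one strictly increasing function, and (12) follows. $\square$

For additive shaping, Theorem 1 and its Step 1 show that $R\mapsto R+F$ is policy-invariant exactly when each $F_i$ is admissible. When this condition fails, the two games may have no equilibrium in common.

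**Theorem 2.** *Fix any environment and rewards $F_1,\dots,F_n$, and suppose that some $F_i$ is not admissible for $i$. Then there are rewards $R$ such that $M$ has exactly one Nash equilibrium, and this profile is not a Nash equilibrium of the game $M'$ with rewards $R+F$.*

*Proof.* By Lemmas 4(a) and 5(a), there is an $(i,s)$-test with $\lambda(F_i)\ne0$ in which each $x_j$ uses at most two actions. Restrict all players to $\sigma$ outside $s$. At $s$, restrict $i$ to $\{b,b'\}$ and each $j\ne i$ to the actions used by $x_j$. Rewards for allowed actions are zero unless specified below. By Lemma 1, the equilibria of $M$ are those of the restricted game.

Let $P$ be the set of players with two allowed actions at $s$. Suppose that one of them plays its first allowed action with probability $q$, while the rest of a profile $\tau$ is fixed. By Cramer's rule, $1/G_\tau(s,s)$ is a positive affine function of $q\in[0,1]$. So $q\,G_\tau(s,s)$ is strictly increasing in $q$.

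Suppose first that $P=\{i\}$. Exchanging $b$ and $b'$ if needed, assume $\lambda(F_i)<0$. Pay $i$ the reward $\varepsilon>0$ for playing $b$ at $s$. The unique equilibrium of $M$ is then the test profile $\pi$. For small $\varepsilon$,

$$\lambda(R_i+F_i)=\varepsilon G_\pi(s,s)+\lambda(F_i)<0,$$

so $\pi$ is not an equilibrium of $M'$.

Otherwise write $P=\{j_1,\dots,j_c\}$ with $c\ge2$, and read indices modulo $c$. Let $\chi_l(a)$ indicate that $j_l$ plays its first allowed action. Let $p_l\in(0,1)$ be the probability of that action under $x_{j_l}$, with $p_l=1/2$ if $j_l=i$. Put $\eta_l=1$ for $l<c$ and $\eta_c=-1$. For allowed actions of $j_l$ at $s$, define

$$R_{j_l}(s,a,s')=\eta_l\,\chi_l(a)\big(\chi_{l+1}(a)-p_{l+1}\big).$$

If a restricted profile $\tau$ plays the first actions with probabilities $q_1,\dots,q_c$, the value of $j_l$ at a state $u$ is

$$\eta_l\,(q_{l+1}-p_{l+1})\,q_l\,G_\tau(u,s). \tag{15}$$

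The profile $\tau^*$ with $q=p$ is thus an equilibrium. In any equilibrium with $q_{l+1}\ne p_{l+1}$, the monotonicity above forces $q_l\in\{0,1\}$ and

$$\operatorname{sign}(q_l-p_l)=\eta_l\operatorname{sign}(q_{l+1}-p_{l+1}).$$

Following this relation around the cycle contradicts $\prod_l\eta_l=-1$. So $\tau^*$ is the only equilibrium of $M$.

By (15), $\lambda(R_i)=0$. If $\tau^*$ were an equilibrium of $M'$, both $b$ and $b'$ would have advantage zero there by (P2). Then (P1) would give $\lambda(R_i+F_i)=0$, contrary to $\lambda(F_i)\ne0$. $\square$

We can now say exactly when a given environment forces shaping to be potential-based. Call $F_i$ *potential-based in expectation* if (10) holds with all $g_{i,s}=0$.

**Corollary 1.** *The expectations $\bar F_i$ of the admissible rewards for player $i$ form a vector space of dimension*

$$|S|+\sum_{s\in S\setminus J_i}\Big(\prod_{j\in C_i(s)}|A_j(s)|-1\Big).$$

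*They are all potential-based in expectation if and only if no bystander has a choice at any state outside $J_i$. For rational data given as tables, the regions can be computed, and policy invariance of $R\mapsto R+F$ decided, in deterministic polynomial time.*

*Proof.* As in Lemma 4(a), $\bar F_i$ determines $\Phi_i$ and the $g_{i,s}$. Counting their free entries gives the first two statements. The objects of Section 2.3 require one matrix inversion, polynomially many arithmetic operations and equality tests, and graph searches. The conditions of Lemma 3 can then be checked directly. $\square$

When the transition function is unknown, we recover the potential-based form of Ng et al. (1999) and Lu et al. (2011), now within the class of all local transformations.

**Corollary 2.** *Let $0<\gamma<1$ and $|S|\ge2$, and let every player have at least two actions at every state. A local transformation defined on all triples $e=(s,a,s')$ is policy-invariant for every $T$ if and only if*

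$$h_{i,e}(r)=\alpha_ir_i+\gamma\Phi_i(s')-\Phi_i(s)$$

*for some numbers $\alpha_i>0$ and potentials $\Phi_i$.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, let $t\ne s$, and let $a$ differ from $\rho(s)$ exactly in the action of $i$. The matrix $G$ does not depend on $T(s,a,\cdot)$, and $G(s,t)\le\gamma G(t,t)<G(t,t)$. So $m_t(s,a)$ is a nonconstant affine function of $T(s,a,\cdot)$.

For almost every $T$, therefore, all triples are transitions and $D_i(s)=S\setminus\{s\}$ for all $s$. Then $J_i=S$, and $S$ is one non-ordinal region. Theorem 1 gives $h_{i,e}(r)=\alpha_ir_i+F_i(e)$, with

$$\bar F_i(s,a)=-\ell(s,a)\Phi_{i,T}\quad\text{for all }(s,a),\qquad \Phi_{i,T}=-V_{F_i}^\rho.$$

By continuity this identity holds for all $T$. It implies that $\Phi_{i,T}=-V_{F_i}^\sigma$ for every pure profile $\sigma$. Choosing $\sigma(s)\ne a$ shows that $\Phi_{i,T}$ does not depend on $T(s,a,\cdot)$. As $(s,a)$ is arbitrary, $\Phi_{i,T}$ does not depend on $T$. Concentrating $T(s,a,\cdot)$ on $s'$ finishes the proof. $\square$

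Three examples illustrate the classification.

*Matrix games.* Let there be one nonterminal state, immediate termination, and at least two players, each with a choice. Then $d=1$ and all other players are bystanders. Theorem 1 gives the positive affine transformations of Tewolde and Conitzer (2024). It also shows that access to the other players' payoffs yields no further invariant transformations.

*Uncontrolled dynamics.* If $T$ does not depend on the actions, there are no edges and every decision state is its own region. Each such state may have its own scale factor and its own payment for the other players' actions.

*A stopping game.* Let $0<\gamma<1$, and take one nonterminal state and two players with actions $\{0,1\}$. Play continues with probability $p(a_1)$, where $p(0)\ne p(1)$. With $\rho=(0,0)$, the weight $d$ is proportional to $1-\gamma p(a_1)$, player 2 is a bystander for player 1, and $J_1=\emptyset$. The term $F_1=a_2$, which is harmless in a matrix game, is not admissible. The term

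$$F_1=\big(1-\gamma p(a_1)\big)\,a_2$$

is admissible, and its value is simply the probability that $a_2=1$. Its expectation is not the sum of a potential-based term and a function of $a_2$, since every such sum is additively separable in $a_1$ and $a_2$. The weight $d$ in (10) therefore cannot be omitted.

## 4. Conclusion

We have classified the local reward transformations that preserve the Nash equilibria for all rewards in an arbitrary finite environment. The classification is read from one matrix inverse, a graph on the states, and a graph on the players at each state. It identifies the environments in which additive shaping must be potential-based in expectation, and it lists every alternative in the others. The results concern stationary equilibria and transformations without memory. History-dependent strategies, and the effect of the additional shaping terms on the speed of learning, are not treated here.
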